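# Matching the best positive definite Krylov subspace preconditioner for indefinite systems with two extra Lanczos steps

Claude

*Autonomous unpublished manuscript*

**Abstract** We address the construction of positive definite preconditioners for a symmetric nonsingular, possibly indefinite, matrix $A$ of order $n$ from $h$ Lanczos steps. We work in exact arithmetic, with $2\le h<n$, and assume that the resulting tridiagonal matrix is nonsingular. In this setting Fasano and Roma (Comput. Optim. Appl. 56:253–290, 2013) place at least $h-2$ eigenvalues of the preconditioned matrix at $\pm1$. From the same data, storing one more vector, we obtain an explicit preconditioner which places at least $h$ eigenvalues at $\pm1$ and controls all the others. The resulting condition number is at most that given by any positive definite preconditioner acting as the identity on the orthogonal complement of the first $h-2$ Lanczos vectors, even one chosen with full knowledge of $A$. In particular, it never exceeds that of $A$. Then, we show that no positive definite preconditioner depending only on these data can guarantee $h+1$ eigenvalues at $\pm1$. Nor can it guarantee the same comparison with $h-1$ vectors, even up to a constant factor. Finally, we extend the construction to preconditioned Conjugate Gradient iterations without breakdown, and to arbitrary subspaces.

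**Keywords** Indefinite linear systems · Preconditioning · Krylov subspace methods · Condition number · Newton–Krylov methods

## 1 Introduction

This paper concerns matrix-free preconditioners for large symmetric indefinite linear systems, such as the Newton equations of nonconvex optimization. The system matrix $A$ is accessible only through products with vectors. The preconditioner $H$, which we regard as an approximate inverse, must be symmetric positive definite (SPD) in order to be used with MINRES. If $\kappa$ is the ratio between the largest and the smallest modulus of the eigenvalues of $HA$, then $2k$ steps of MINRES reduce the $H$-norm of the residual at least by the factor $2[(\kappa-1)/(\kappa+1)]^k$ (see, e.g., [10]). Hence one would like both to cluster eigenvalues and to control $\kappa$.

Fasano and Roma [3] build an SPD preconditioner from $h$ steps of a Krylov subspace method. Their main result [3, Theorem 2.1] shows that at least $h-2$ eigenvalues of the preconditioned matrix belong to $\{-1,+1\}$, and at least $h-1$ if $A$ is positive definite. It does not locate the remaining ones. The construction was later developed into the parameter dependent class AINVK [1, 4, 5], for which clustering results, condition number estimates and a qualified form of nonexpansion of the spectrum are available.

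A related family is given by the Limited Memory Preconditioners (LMP) of Gratton, Sartenaer and Tshimanga [9], which generalize the quasi-Newton preconditioner of [12]. For positive definite $A$, an LMP based on $h$ vectors moves $h$ eigenvalues to $1$, and the others interlace with the original ones. The extension to indefinite matrices in [8] is in general indefinite. Moreover, its interlacing result requires the vectors to be projected first onto the positive and negative invariant subspaces of $A$. More recently, Balabanov et al. [2] introduced the SPD preconditioner G-RandRAND, which applies to indefinite systems. Up to constant factors, it bounds the largest singular value by a projection error and does not decrease the smallest one.

When built from Lanczos vectors, with no external first level preconditioner, all these matrices modify a multiple of the identity only on a Krylov subspace. It is then natural to ask how closely a computable preconditioner can approach the *best* SPD modification of this kind. The latter depends on the whole of $A$, including the part which the Krylov method has not explored.

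We prove that two additional steps suffice to do at least as well. Under the assumption of [3] (exact arithmetic, $2\le h<n$, and a nonsingular tridiagonal matrix at step $h$), we give an explicit SPD matrix $H$ such that $HA$ has at least $h$ eigenvalues in $\{-1,+1\}$ and

$$\kappa(HA)\le\inf_{N\in\mathcal P_{h-2}}\kappa(NA)\le\kappa(A).\tag{1.1}$$

Here $\mathcal P_j$ is the set of SPD matrices acting as the identity on the orthogonal complement of the first $j$ Lanczos vectors. No assumption is made on the inertia of $A$ or on the accuracy of Ritz pairs, and no parameter has to be tuned. We are not aware of an earlier result of the form (1.1) for indefinite matrices.

Neither the number $h$ nor the index $h-2$ can be improved using the same data. A change of preconditioner is also necessary, since that of [3] may give an arbitrarily large condition number when $\kappa(A)<2$.

Section 2 contains the preconditioner and the main theorem. In Sect. 3 we express it through the Conjugate Gradient (CG) iterates and evaluate its cost. Section 4 is devoted to sharpness, and Sect. 5 to first level preconditioners and arbitrary subspaces. Conclusions and an Appendix with one technical proof close the paper.

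We use the following notation. The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm, $e_i$ is a coordinate vector, and $\oplus$ is the direct sum of matrices. Eigenvalues are counted with multiplicity. For a nonsingular matrix $X$, the largest and smallest moduli of its eigenvalues are $|\lambda|_{\max}(X)$ and $|\lambda|_{\min}(X)$, and $\kappa(X)$ is their ratio. If $H$ is SPD, then $\kappa(HA)$ is the usual condition number of the symmetric matrix $H^{1/2}AH^{1/2}$.

## 2 The Lanczos decomposition and a reweighted preconditioner

Consider the system

$$Ax=b,\tag{2.1}$$

where $A\in\mathbb R^{n\times n}$ is *symmetric* and *nonsingular*, as it will be throughout the paper. We require from the Krylov method the same information as in [3, Assumption 2.1].

**Assumption 2.1** *We have $2\le h\le n-1$, and $h$ steps of a Krylov method applied to (2.1) provide orthonormal vectors $u_1,\dots,u_{h+1}$ and $\rho\in\mathbb R$ such that, with $R_j=(u_1\cdots u_j)$,*

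$$AR_h=R_hT_h+\rho\,u_{h+1}e_h^T,\qquad T_h=L_hB_hL_h^T.\tag{2.2}$$

*Here $T_h$ is a nonsingular irreducible symmetric tridiagonal matrix, $L_h$ is lower triangular, and $B_h$ is symmetric block diagonal with blocks of order at most two.*

Following [3, 7], we set $|B_h|=(B_h^2)^{1/2}$ and $|T_h|=L_h|B_h|L_h^T$. Then $|T_h|$ is SPD, and $|T_h|^{-1}T_h$ is similar to $|B_h|^{-1}B_h$, whose eigenvalues are $\pm1$. If $T_h$ is positive definite, then $|T_h|=T_h$.

Given a subspace $\mathcal V$, let $\Pi$ be the orthogonal projector onto $\mathcal V^\perp$, and define

$$\mathcal P(\mathcal V)=\{N\text{ SPD}:N\Pi=\Pi\},\qquad \mu(\mathcal V)=\|\Pi A\Pi\|,\qquad \nu(\mathcal V)=\|\Pi A^{-1}\Pi\|.$$

For $\mathcal V=\mathcal K_j=\operatorname{span}\{u_1,\dots,u_j\}$, with $\mathcal K_0=\{0\}$, we write $\Pi_j$, $\mathcal P_j$, $\mu_j$, $\nu_j$. The numbers $\mu_j$ and $\nu_j$ are nonincreasing in $j$. In this notation the preconditioner of [3] is

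$$M_h^{-1}=R_h|T_h|^{-1}R_h^T+\Pi_h\in\mathcal P_h.\tag{2.3}$$

Now let

$$t=T_h^{-1}e_h,\qquad \eta=\rho\,t_h,\qquad \omega=\sqrt{1+\eta^2},\qquad v=u_{h+1}-\rho R_ht,\tag{2.4}$$

and for $\theta>0$ introduce the matrix

$$H_h(\theta)=R_h|T_h|^{-1}R_h^T+\frac1\theta\left(\Pi_{h+1}+\frac{vv^T}{\omega}\right).\tag{2.5}$$

We single out the value

$$\theta_h=\frac{\omega}{\sqrt{t_{h-1}^2+t_h^2}},\tag{2.6}$$

whose denominator is nonzero by the last equation of $T_ht=e_h$. None of these quantities requires a further product with $A$.

**Theorem 2.1** *Let $A$ be symmetric and nonsingular, let Assumption 2.1 hold, and let $\theta>0$. Then*

(a) *$H_h(\theta)$ is SPD and $\theta H_h(\theta)\in\mathcal P_{h+1}$;*

(b) *the spectrum of $H_h(\theta)A$ consists of $h$ eigenvalues in $\{-1,+1\}$ and of $\xi_1/\theta,\dots,\xi_{n-h}/\theta$, where the $\xi_i$ are real, do not depend on $\theta$, and satisfy*

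$$1/\nu_{h-1}\le|\xi_i|\le\mu_{h-1};$$

(c1) *for every $N\in\mathcal P_{h-1}$ and every $i$,*

$$|\lambda|_{\min}(NA)\le|\xi_i|\le|\lambda|_{\max}(NA);$$

(c2) *for every $N\in\mathcal P_{h-1}$ there is $\tau\in[\,|\lambda|_{\min}(NA),|\lambda|_{\max}(NA)\,]$ such that each of the intervals*

$$(0,s),\ (-s,0)\quad(0<s\le\tau),\qquad\quad(s,\infty),\ (-\infty,-s)\quad(s\ge\tau)$$

*contains at most as many $\xi_i$ as eigenvalues of $NA$;*

(d) *with the choice (2.6),*

$$\kappa\big(H_h(\theta_h)A\big)\le\mu_{h-2}\,\nu_{h-2}\le\inf_{N\in\mathcal P_{h-2}}\kappa(NA)\le\kappa(A).$$

*Proof* We start with two facts which hold for any subspace $\mathcal V$.

First, let $N\in\mathcal P(\mathcal V)$ and $\tilde A=N^{1/2}AN^{1/2}$. Since $N^{\pm1/2}\Pi=\Pi$, we have $\Pi A\Pi=\Pi\tilde A\Pi$ and $\Pi A^{-1}\Pi=\Pi\tilde A^{-1}\Pi$. The matrix $\tilde A$ is symmetric and similar to $NA$, so that

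$$\mu(\mathcal V)\le|\lambda|_{\max}(NA),\qquad \nu(\mathcal V)\le1/|\lambda|_{\min}(NA).\tag{2.7}$$

Second, let $x\ne0$ be such that $f=Ax$ is orthogonal to $\mathcal V+A\mathcal V$. Then $f=\Pi f\neq0$ and $f^TA(x-\Pi x)=0$. Hence

$$\|f\|^2=f^T(\Pi A\Pi)\Pi x\le\mu(\mathcal V)\|f\|\,\|\Pi x\|,\qquad \|\Pi x\|=\|\Pi A^{-1}\Pi f\|\le\nu(\mathcal V)\|f\|.$$

In particular $\Pi x\ne0$ and $\nu(\mathcal V)>0$, and we obtain

$$\frac1{\nu(\mathcal V)}\le\frac{\|Ax\|}{\|\Pi x\|}\le\mu(\mathcal V)\qquad\text{whenever }x\ne0,\ \ Ax\perp\mathcal V+A\mathcal V.\tag{2.8}$$

To prove (a), choose $Q\in\mathbb R^{n\times(n-h)}$, with first column $u_{h+1}$, such that $[R_h\mid Q]$ is orthogonal. Set

$$Z=Q-\rho R_ht\,e_1^T,\qquad W=[R_h\mid Z],\qquad G=\operatorname{diag}\{\omega,1,\dots,1\}\in\mathbb R^{(n-h)\times(n-h)}.$$

Thus $Z$ is obtained from $Q$ by replacing its first column with $v$, the matrix $W$ is nonsingular, and

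$$H_h(\theta)=W\big(|T_h|^{-1}\oplus\theta^{-1}G^{-1}\big)W^T$$

is SPD. The second assertion follows from (2.5), because $v\in\mathcal K_{h+1}$.

For (b), let $C=Q^TAQ$. Relation (2.2) gives

$$[R_h\mid Q]^TA\,[R_h\mid Q]=\begin{pmatrix}T_h&\rho\,e_he_1^T\\ \rho\,e_1e_h^T&C\end{pmatrix}.\tag{2.9}$$

Therefore $R_h^TAZ=0$ and $Q^TAZ=S$, where $S=C-\rho^2t_he_1e_1^T$. Since $Z^TQ=I$, it follows that

$$AZ=QS,\qquad W^TAW=T_h\oplus S,\tag{2.10}$$

and consequently

$$W^{-1}H_h(\theta)AW=|T_h|^{-1}T_h\ \oplus\ \theta^{-1}G^{-1}S.\tag{2.11}$$

The first block has $h$ eigenvalues in $\{-1,+1\}$. We define the $\xi_i$ as the eigenvalues of $G^{-1}S$, which are real because $G$ is SPD and $S$ is symmetric.

Let $Sy=\xi Gy$ with $y\ne0$, and put $x=Zy\neq0$. By (2.10), the vector $Ax=\xi QGy$ is orthogonal to $\mathcal K_h$, which contains $\mathcal K_{h-1}+A\mathcal K_{h-1}$. Moreover,

$$\Pi_{h-1}x=Qy-\eta y_1u_h,\qquad\|\Pi_{h-1}x\|^2=\|y\|^2+\eta^2y_1^2=\|Gy\|^2.$$

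The last equality is the reason for the choice of $\omega$. It yields

$$|\xi|=\frac{\|Ax\|}{\|\Pi_{h-1}x\|},$$

and (2.8) with $\mathcal V=\mathcal K_{h-1}$ completes the proof of (b).

Item (c1) follows from (b) and (2.7). Item (c2), which is not needed for the other items, is proved in the Appendix.

Finally, for (d), take $x=R_ht$. By (2.2) we have $Ax=u_h+\eta u_{h+1}$. This vector has norm $\omega$ and is orthogonal to $\mathcal K_{h-1}$, which contains $\mathcal K_{h-2}+A\mathcal K_{h-2}$. Also, $\|\Pi_{h-2}x\|^2=t_{h-1}^2+t_h^2$. Thus (2.8) gives

$$\theta_h\in[1/\nu_{h-2},\,\mu_{h-2}].$$

By (b) and the monotonicity of $\mu_j$ and $\nu_j$, this interval also contains every $|\xi_i|$. Each eigenvalue of $\theta_hH_h(\theta_h)A$ is either $\pm\theta_h$ or some $\xi_i$, which proves the first inequality. The second follows from (2.7), and the third from $I\in\mathcal P_{h-2}$. □

Item (c2) says that the comparison is not limited to the extreme eigenvalues. On either side of the origin, the $\xi_i$ have no more small or large outliers than the spectrum of any competitor in $\mathcal P_{h-1}$. This is reminiscent of the eigenvalue monotonicity proved by Fletcher [6] for quasi-Newton updates on convex quadratics.

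*Remark 2.1* The splitting (2.10) is the one underlying the LMP [8, 9]. Indeed, if $T_h$ is positive definite and $\omega$ is replaced by $1$, then (2.5) is the LMP associated with $R_h$ and the first level matrix $\theta^{-1}I$. The absolute values of the pivots go back to [7], and a different square root is used to handle indefiniteness in [2]. The new ingredients are the weight $\omega$, the scale $\theta_h$, and the comparison with a whole class through (2.7)–(2.8). That class contains $M_j^{-1}$ for $j\le h-2$, and every matrix obtained from it by replacing $|T_j|$ with an arbitrary SPD matrix.

*Remark 2.2* Item (d) exploits approximate eigenvectors at both ends of the range of moduli, without computing them. Let $w_1,\dots,w_n$ be orthonormal eigenvectors of $A$, with eigenvalues $\lambda_i$, and let $s_i=\|\Pi_{h-2}w_i\|$. For any $0<\sigma_-\le\sigma_+$, splitting the spectral expansions of $A$ and $A^{-1}$ and using the triangle inequality gives

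$$\kappa\big(H_h(\theta_h)A\big)\le\Big(\sigma_++\sum_{|\lambda_i|>\sigma_+}|\lambda_i|s_i^2\Big)\Big(\frac1{\sigma_-}+\sum_{|\lambda_i|<\sigma_-}\frac{s_i^2}{|\lambda_i|}\Big).$$

## 3 Computing the preconditioner from the CG iterates, and its cost

Starting from $p_1=r_1=b$, the CG method generates

$$a_i=\frac{\|r_i\|^2}{p_i^TAp_i},\quad r_{i+1}=r_i-a_iAp_i,\quad\beta_i=\frac{\|r_{i+1}\|^2}{\|r_i\|^2},\quad p_{i+1}=r_{i+1}+\beta_ip_i.$$

Suppose that $h\ge2$ steps are performed without breakdown, that is, $p_i^TAp_i\ne0$ for $i\le h$ and $r_{h+1}\ne0$. Let $u_i=r_i/\|r_i\|$ and $\hat p_i=p_i/\|r_i\|$, let $P_j=(\hat p_1\cdots\hat p_j)$, and let $L_j$ be unit lower bidiagonal with subdiagonal entries $-\sqrt{\beta_i}$. Then Assumption 2.1 holds with $B_h=\operatorname{diag}\{1/a_1,\dots,1/a_h\}$, and $R_j=P_jL_j^T$ for $j\le h+1$ (see [3, Sect. 3]).

**Proposition 3.1** *If $h\ge2$ CG steps are performed without breakdown, then*

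$$H_h(\theta)=\sum_{i=1}^h\frac{p_ip_i^T}{|p_i^TAp_i|}+\frac1\theta\left(I-\sum_{i=1}^{h+1}\frac{r_ir_i^T}{\|r_i\|^2}+\frac{p_{h+1}p_{h+1}^T}{\sqrt{1+\beta_h}\,\|r_{h+1}\|^2}\right),\tag{3.1}$$

$$\theta_h=\frac1{|a_h|}\sqrt{\frac{1+\beta_h}{1+\beta_{h-1}}}.\tag{3.2}$$

*Proof* The first sum in (3.1) is $P_h|B_h|^{-1}P_h^T=R_h|T_h|^{-1}R_h^T$. The recurrences read

$$A(a_h\hat p_h)=u_h-\sqrt{\beta_h}\,u_{h+1},\qquad\hat p_{i+1}=u_{i+1}+\sqrt{\beta_i}\,\hat p_i.$$

Since $\hat p_h\in\mathcal K_h$, comparing the first one with (2.2) gives $R_ht=a_h\hat p_h$ and $\eta=-\sqrt{\beta_h}$. The second one then gives $t_h=a_h$ and $t_{h-1}=a_h\sqrt{\beta_{h-1}}$. Hence $\rho=-\sqrt{\beta_h}/a_h$ and $v=\hat p_{h+1}$. It remains to substitute in (2.5) and (2.6). □

Equivalently,

$$\theta H_h(\theta)=I+P_{h+1}\Big[\operatorname{diag}\{\theta|a_1|,\dots,\theta|a_h|,1/\omega\}-L_{h+1}^TL_{h+1}\Big]P_{h+1}^T,$$

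where the matrix in brackets is tridiagonal. Thus $h+1$ vectors are stored, and a product with $\theta H_h(\theta)$ takes $2(h+1)n+O(h)$ multiplications. The corresponding figures in [3, Sect. 4] are $h$ vectors and about $2hn$ multiplications. If an intermediate CG pivot vanishes, the Lanczos form (2.5) remains available as long as $T_h$ is nonsingular.

## 4 On the sharpness of Theorem 2.1

In the examples of this section we take $u_i=e_i$, so that $A$ coincides with the right-hand side of (2.9). We also set $E=\sum_{i<h}(e_ie_{i+1}^T+e_{i+1}e_i^T)$. We first show that neither (2.3) nor the unweighted LMP satisfies a bound in terms of $\kappa(A)$.

**Proposition 4.1** *Let $2\le h\le n-2$ and $\Gamma>1$. There is a matrix $A$ satisfying Assumption 2.1, with $T_h$ positive definite and $\kappa(A)<2$, such that $\kappa(M_h^{-1}A)>\Gamma$. For the same matrix, replacing $\omega$ by $1$ in (2.5) gives a preconditioned matrix with condition number larger than $\Gamma$, for every $\theta>0$.*

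*Proof* Fix $0<\epsilon<\Gamma^{-2}$ and let

$$A=\left[I_{h-1}\oplus\begin{pmatrix}\epsilon&\sqrt{1-\epsilon^2}\\ \sqrt{1-\epsilon^2}&-\epsilon\end{pmatrix}\oplus I_{n-h-1}\right]+\delta E.$$

For $\delta=0$, the matrix $A$ is orthogonal and $T_h$ is positive definite. Moreover, $M_h^{-1}A$ is the direct sum of identity matrices and of a $2\times2$ block with determinant $-1/\epsilon$. Hence $\kappa(M_h^{-1}A)\ge\epsilon^{-1/2}>\Gamma$. Also $S=\operatorname{diag}\{-1/\epsilon,1,\dots,1\}$, so that $\kappa(S)>\Gamma$.

These strict inequalities, as well as $\kappa(A)<2$, persist for small $\delta>0$, and then $T_h$ is irreducible. By (2.11) with $G=I$, the unweighted preconditioner gives a condition number of at least $\kappa(S)$. □

Next we consider arbitrary preconditioners. We call *data* the tuple $(R_{h+1},T_h,\rho)$ of Assumption 2.1, and we say that a symmetric nonsingular $A$ is *compatible* with the data if (2.2) holds. A construction which uses only the data returns the same $H$ for all compatible matrices. No restriction is placed below on the structure or the cost of $H$.

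**Theorem 4.1** *Let $2\le h\le n-1$ and $\Gamma\ge1$.*

(a) *For any data and any SPD matrix $H$, there is a compatible $A$ such that $HA$ has at most $h$ eigenvalues in $\{-1,+1\}$.*

(b) *There are data, with $T_h$ positive definite, having the following property. For any SPD matrix $H$ there are a compatible $A$ and $N\in\{I,M_h^{-1}\}\subset\mathcal P_h$ such that some eigenvalue of $HA$ has modulus outside*

$$\big[\,\Gamma^{-1}\min\{1,|\lambda|_{\min}(NA)\},\ \ \Gamma\max\{1,|\lambda|_{\max}(NA)\}\,\big].\tag{4.1}$$

(c) *There are data, with all leading principal minors of $T_h$ nonzero, such that for any SPD matrix $H$ some compatible $A$ satisfies*

$$\kappa(HA)>\Gamma\inf_{N\in\mathcal P_{h-1}}\kappa(NA).$$

*Proof* For (a), define $A$ by (2.9) with $C=sI$. For large $s$ it is nonsingular by (2.10), and $x^TAx>x^TH^{-1}x$ for all nonzero $x\in\mathcal K_h^\perp$. By the Courant–Fischer theorem, at least $n-h$ eigenvalues of $HA$ exceed $1$.

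For the other items, let $A_1,A_2$ be symmetric and nonsingular. The matrix $A_1^{-1}A_2$ is similar to $(H^{1/2}A_1H^{1/2})^{-1}(H^{1/2}A_2H^{1/2})$. Bounding the spectral radius by the norm, we obtain for every SPD matrix $H$

$$|\lambda|_{\max}(A_1^{-1}A_2)\le\frac{|\lambda|_{\max}(HA_2)}{|\lambda|_{\min}(HA_1)}.\tag{4.2}$$

To prove (b), choose $s$ with $\sqrt s>1+3\Gamma^2$, and start with $T_h=sI_h$ and $\rho=s$. Define $A_1$ by $C=I+se_1e_1^T$ and $A_2$ by $C=I$. The only nondiagonal block of $A_1$ is $\left(\begin{smallmatrix}s&s\\ s&s+1\end{smallmatrix}\right)$, with determinant $s$ and trace $2s+1$. Hence $|\lambda|_{\min}(A_1)>1/3$. Further, $|\lambda|_{\max}(M_h^{-1}A_2)=1+\sqrt s$. Since $e_{h+1}^TA_1^{-1}e_{h+1}=1$, the matrix $A_1^{-1}A_2=I-sA_1^{-1}e_{h+1}e_{h+1}^T$ has the eigenvalue $1-s$. As $s-1>3\Gamma^2(1+\sqrt s)$, we get

$$|\lambda|_{\max}(A_1^{-1}A_2)>\Gamma^2\,\frac{\max\{1,|\lambda|_{\max}(M_h^{-1}A_2)\}}{\min\{1,|\lambda|_{\min}(A_1)\}}.$$

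This inequality does not involve $H$. It persists when $\delta E$, with small $\delta>0$, is added to both matrices, which makes $T_h$ irreducible. By (4.2), either the lower bound in (4.1) fails for $(A,N)=(A_1,I)$, or the upper bound fails for $(A,N)=(A_2,M_h^{-1})$.

To prove (c), take $\rho=1$ and an irreducible symmetric tridiagonal $T_h$ whose leading submatrix $T_{h-1}$ is singular. This can be arranged by a diagonal shift. Two consecutive leading minors of such a matrix cannot both vanish, so $T_h$ and, if $h>2$, $T_{h-2}$ are nonsingular. Also $t_h=\det T_{h-1}/\det T_h=0$. For $s>0$ let $A(s)$ be defined by $C=sI$. By (2.10),

$$W^TA(s)W=T_h\oplus sI_{n-h},\tag{4.3}$$

with $W$ independent of $s$.

A nonzero null vector $w$ of $T_{h-1}$ has $w_{h-1}\ne0$, and we normalize it by $(T_h)_{h-1,h}\,w_{h-1}=1$. Choose $Y\in\mathbb R^{(h-1)\times(h-2)}$, with zero last row, such that $\Sigma=Y^TT_{h-1}Y$ is diagonal with entries $\pm1$. Both $Y$ and $\Sigma$ are absent if $h=2$. The matrix

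$$F_s=[\sqrt s\,Y\mid s\,w]\oplus I_{n-h+1}$$

is nonsingular, and $N_s=F_sF_s^T\in\mathcal P_{h-1}$. A direct multiplication gives

$$\frac1sF_s^TA(s)F_s=\Sigma\oplus\begin{pmatrix}0&1&0\\ 1&(T_h)_{hh}/s&e_1^T/s\\ 0&e_1/s&I_{n-h}\end{pmatrix},$$

which tends to an orthogonal matrix as $s\to\infty$. Thus $\kappa(N_sA(s))\to1$.

Fix $s_1$ large and $s_2>4\Gamma^2s_1$, and put $A_i=A(s_i)$. By (4.3), $A_1^{-1}A_2$ has the eigenvalues $1$ and $s_2/s_1$. Hence

$$\kappa(N_{s_i}A_i)<2\quad(i=1,2),\qquad\kappa(A_1^{-1}A_2)>4\Gamma^2.$$

These inequalities persist when $T_h$ is replaced by $T_h+\delta I$ in both $A_i$. For small $\delta>0$, all the leading minors of $T_h+\delta I$ are nonzero. Multiplying (4.2) by the same inequality with the indices exchanged gives

$$\kappa(HA_1)\,\kappa(HA_2)\ge\kappa(A_1^{-1}A_2)>4\Gamma^2.$$

So $\kappa(HA_i)>2\Gamma>\Gamma\kappa(N_{s_i}A_i)$ for at least one $i$. □

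By Theorem 2.1, all the eigenvalues of $H_h(1)A$ have modulus in (4.1), with $\Gamma=1$, for every $N\in\mathcal P_{h-1}$. Hence both comparisons in that theorem hold with constant one, while for a Krylov subspace larger by one vector no construction achieves any finite constant. In particular, we make no claim that $H_h$ always improves on $M_h^{-1}$ at the same $h$. By item (b), in the sense of (4.1), no construction can do so and also match the unpreconditioned matrix.

## 5 Two further preconditioning techniques

In [3, Sect. 8] the construction (2.3) is applied to CG iterations which are already preconditioned by an SPD matrix $\mathcal M$. The resulting formula needs $\mathcal M^{1/2}$, and the clustering property is not retained. Formula (3.1) extends with neither drawback.

Recall that preconditioned CG sets $z_i=\mathcal M^{-1}r_i$, $p_1=z_1$ and $p_{i+1}=z_{i+1}+\beta_ip_i$, and uses $r_i^Tz_i$ in place of $\|r_i\|^2$ in the coefficients $a_i$ and $\beta_i$.

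**Theorem 5.1** *Let $\mathcal M$ be SPD, and suppose that $h\ge2$ preconditioned CG steps are performed on (2.1) without breakdown. With $\theta_h$ as in (3.2), let*

$$\tilde H=\sum_{i=1}^h\frac{p_ip_i^T}{|p_i^TAp_i|}+\frac1{\theta_h}\left(\mathcal M^{-1}-\sum_{i=1}^{h+1}\frac{z_iz_i^T}{r_i^Tz_i}+\frac{p_{h+1}p_{h+1}^T}{\sqrt{1+\beta_h}\;r_{h+1}^Tz_{h+1}}\right).$$

*Then $\tilde H$ is SPD, and $\tilde HA$ has at least $h$ eigenvalues in $\{-1,+1\}$. Moreover, $\kappa(\tilde HA)\le\kappa(NA)$ for every SPD matrix of the form $N=\mathcal M^{-1}+\sum_{i,j\le h-2}y_{ij}z_iz_j^T$, including $N=\mathcal M^{-1}$.*

*Proof* The vectors $\mathcal M^{1/2}z_i$ and $\mathcal M^{1/2}p_i$ are the residuals and directions of CG applied to $\hat A=\mathcal M^{-1/2}A\mathcal M^{-1/2}$ and $\mathcal M^{-1/2}b$, with the same coefficients. By Proposition 3.1, $\hat H=\mathcal M^{1/2}\tilde H\mathcal M^{1/2}$ is the matrix $H_h(\theta_h)$ associated with $\hat A$. Likewise, $\hat N=\mathcal M^{1/2}N\mathcal M^{1/2}$ belongs to the corresponding class $\mathcal P_{h-2}$. Since $\tilde HA$ and $NA$ are similar to $\hat H\hat A$ and $\hat N\hat A$, respectively, Theorem 2.1 gives the result. □

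For a fixed $A$ the update can thus be repeated, barring breakdown, and the condition number never increases.

The Krylov structure can also be dropped, for instance when a subspace is inherited from an earlier system. In this case no nonsingularity assumption on a projected matrix is needed.

**Theorem 5.2** *Let $A$ be symmetric and nonsingular, and let a basis of a subspace $\mathcal V$ of dimension $k\ge1$ be given. With at most $3k+1$ products of $A$ with vectors, one can compute an SPD matrix $H$, differing from a multiple of $I$ by a matrix of rank at most $4k$, such that $HA$ has at least $k$ eigenvalues in $\{-1,+1\}$ and*

$$\kappa(HA)\le\inf_{N\in\mathcal P(\mathcal V)}\kappa(NA).$$

*Proof* Define

$$\mathcal U_0=\mathcal V+A\mathcal V,\qquad\mathcal N=\{w\in\mathcal U_0:Aw\perp\mathcal U_0\},\qquad\mathcal U=\mathcal U_0+A\mathcal N.$$

Then $\mathcal U\subseteq\mathcal V+A\mathcal V+A^2\mathcal V$. By successively extending a basis of $\mathcal V$, we obtain an orthonormal basis $R$ of $\mathcal U$, together with $AR$, using $\dim\mathcal U\le3k$ products.

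The matrix $T=R^TAR$ is nonsingular. Indeed, let $x=x_0+Aw$, with $x_0\in\mathcal U_0$ and $w\in\mathcal N$, satisfy $Ax\perp\mathcal U$. Then $0=w^TAx=\|Aw\|^2$, so $x=x_0\in\mathcal N$. Hence $Ax\in\mathcal U\cap\mathcal U^\perp$, and $x=0$.

Set $|T|=(T^2)^{1/2}$. If $\mathcal U=\mathbb R^n$, take $H=R|T|^{-1}R^T$, so that all the eigenvalues of $HA$ are $\pm1$. Otherwise, let $Q$ be an orthonormal basis of $\mathcal U^\perp$, let $\Pi$ be the orthogonal projector onto $\mathcal V^\perp$, and choose $\bar x\ne0$ orthogonal to $A\mathcal U$. Then $A\bar x\perp\mathcal U$, and one more product gives $\theta=\|A\bar x\|/\|\Pi\bar x\|$. By (2.8), $\theta\in[1/\nu(\mathcal V),\mu(\mathcal V)]$. Define

$$K=RT^{-1}R^TAQ,\quad Z=Q-K,\quad G=(I+K^T\Pi K)^{1/2},\quad H=R|T|^{-1}R^T+\theta^{-1}ZG^{-1}Z^T.$$

Apart from $\theta$, these matrices depend on $A$ only through $AR$. If $x=Qy$ is orthogonal to $A\mathcal U$, then $Ky=0$, $Gy=y$ and $Z^Tx=y$, so $Hx=x/\theta$. Thus $H-\theta^{-1}I$ has rank at most $\dim(\mathcal U+A\mathcal U)\le4k$.

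We have $R^TAZ=0$ and $Z^TQ=I$. As in (2.10)–(2.11), $H$ is SPD, $AZ=QS$ with $S=Z^TAZ$, and $HA$ is similar to $|T|^{-1}T\oplus\theta^{-1}G^{-1}S$. Since $\Pi Q=Q$ and $Q^TK=0$, we also have $Z^T\Pi Z=G^2$. Therefore, if $Sy=\xi Gy$ with $y\ne0$, the vector $x=Zy$ satisfies $Ax\perp\mathcal U$ and

$$\|Ax\|=|\xi|\,\|Gy\|=|\xi|\,\|\Pi x\|.$$

By (2.8), $|\xi|$ lies in the same interval as $\theta$. Hence $\kappa(HA)\le\mu(\mathcal V)\nu(\mathcal V)$, and (2.7) concludes the proof. □

## 6 Conclusions and open questions

Under Assumption 2.1, the data used in [3] determine an SPD preconditioner with the largest guaranteed number of eigenvalues at $\pm1$. Its condition number is at least as good as that given by every matrix in $\mathcal P_{h-2}$, and the delay of two steps is unavoidable. In CG form, the construction needs one additional vector and two explicit scalars.

Our results concern a fixed matrix in exact arithmetic, and we report no numerical experiments. When $T_h$ is nearly singular, $H_h(\theta)$ itself may be ill conditioned, although the bounds on $H_h(\theta)A$ remain valid. The effect of rounding errors, and that of a changing Hessian within a Truncated Newton method, remain to be studied.

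## Appendix

*Proof of item (c2) of Theorem 2.1* Let $\operatorname{neg}(X)$ be the number of negative eigenvalues of a symmetric matrix $X$. We use Haynsworth's formula [11]: the inertia of a symmetric matrix with a nonsingular leading block is the sum of the inertias of that block and of its Schur complement.

Put $\gamma=\rho^2t_h=\rho\eta$. Replacing $A$ by $-A$ changes the signs of $\gamma$, of the $\xi_i$ and of the eigenvalues of $NA$, and leaves $\omega$ unchanged. So we may assume $\gamma\ge0$.

In the basis $[R_h\mid Q]$ we have $N^{1/2}=F\oplus I$, where $F$ is SPD and $Fe_h=e_h$. Thus $NA$ is similar to the matrix $\tilde A$ obtained from (2.9) by replacing $T_h$ with $\tilde T=FT_hF$, and $e_h^T\tilde T^{-1}e_h=t_h$. Let $\zeta_1,\dots,\zeta_h\neq0$ be the eigenvalues of $\tilde T$. By the spectral theorem there are $c_i\ge0$, with $\sum_ic_i=\rho^2$, such that

$$\rho^2e_h^T(\tilde T-zI)^{-1}e_h=\sum_i\frac{c_i}{\zeta_i-z}=\gamma+z\,q(z),\qquad q(z)=\sum_i\frac{c_i}{\zeta_i(\zeta_i-z)}.\tag{A.1}$$

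Let $q_+$ be the part of the last sum with $\zeta_i>0$. The Cauchy–Schwarz inequality gives

$$0\le\gamma\le\sum_{\zeta_i>0}c_i/\zeta_i\le|\rho|\sqrt{q_+(0)}.$$

Hence

$$q_+(0)\ge\eta^2\ge\omega-1,\tag{A.2}$$

which also holds trivially if $\rho=0$.

For an interval $J$, let $m_N(J)$, $m_\xi(J)$ and $m_\zeta(J)$ count the eigenvalues of $NA$, the $\xi_i$ and the $\zeta_i$ in $J$. Call a real $z\ne0$ *regular* if it is none of these numbers. Let $J_z$ be the open interval between $0$ and $z$, and let $J'_z$ be the open half-line starting at $z$ and not containing $0$.

For regular $z$, the Schur complement of $\tilde T-zI$ in $\tilde A-zI$ is $S-zI-zq(z)e_1e_1^T$, whereas $S-zG=S-zI-z(\omega-1)e_1e_1^T$. Set

$$d(z)=\operatorname{sgn}(z)\Big[\operatorname{neg}\big(S-zI-zq(z)e_1e_1^T\big)-\operatorname{neg}(S-zG)\Big].$$

The two matrices differ by a multiple of $e_1e_1^T$, so $|d(z)|\le1$. Moreover, $d(z)\ge0$ if $q(z)\ge\omega-1$, and $d(z)\le0$ if $q(z)\le\omega-1$. Since $\operatorname{neg}(S-zG)$ is the number of $\xi_i<z$, Haynsworth's formula at $0$ and at $z$ gives

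$$m_N(J_z)-m_\xi(J_z)=m_\zeta(J_z)+d(z),\qquad m_N(J'_z)-m_\xi(J'_z)=m_\zeta(J'_z)-d(z).$$

Consequently, for regular $z$:

(i) $m_\xi(J_z)\le m_N(J_z)$, unless $m_\zeta(J_z)=0$ and $q(z)<\omega-1$;

(ii) $m_\xi(J'_z)\le m_N(J'_z)$, unless $m_\zeta(J'_z)=0$ and $q(z)>\omega-1$.

Consider first $z>0$. If $m_\zeta(J_z)=0$, all the terms of $q(z)$ are nonnegative, and $q(z)\ge q_+(z)\ge q_+(0)\ge\omega-1$. If $m_\zeta(J'_z)=0$, then (A.1) gives $\gamma+zq(z)\le0$, so that $q(z)\le0\le\omega-1$. Thus the inequalities in (i) and (ii) hold for every regular $z>0$.

Now let $z=-s<0$. The function $s\mapsto q_+(-s)$ is nonincreasing on $[0,\infty)$, and by (A.2) we can define

$$s_0=\sup\{s\ge0:q_+(-s)\ge\omega-1\}\in[0,\infty].$$

If $m_\zeta(J_z)=0$, the terms of $q(z)$ with $\zeta_i<0$ are nonnegative, so $q(z)\ge q_+(z)$. Hence the inequality in (i) holds for $s<s_0$. If $m_\zeta(J'_z)=0$, those terms are nonpositive, so $q(z)\le q_+(z)$. Hence the inequality in (ii) holds for $s>s_0$.

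By item (c1), the inequality in (i) also holds for $s\le|\lambda|_{\min}(NA)$, and the one in (ii) for $s\ge|\lambda|_{\max}(NA)$, because their left-hand sides vanish. Therefore, with

$$\tau=\min\big\{|\lambda|_{\max}(NA),\ \max\{s_0,\,|\lambda|_{\min}(NA)\}\big\},$$

the first inequality holds for all regular $z$ with $|z|<\tau$, and the second for all regular $z$ with $|z|>\tau$. Only finitely many points are not regular, so each interval in (c2) is an increasing union of intervals for which the inequality has been established. This completes the proof. □

## References

1. Al-Baali, M., Caliciotti, A., Fasano, G., Roma, M.: A class of approximate inverse preconditioners based on Krylov-subspace methods for large-scale nonconvex optimization. SIAM J. Optim. **30**, 1954–1979 (2020)
2. Balabanov, O., Ju, C., He, K., Jeendgar, A., Mahoney, M.W.: Preconditioning via randomized range deflation (RandRAND). arXiv:2509.19747 (2025)
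3. Fasano, G., Roma, M.: Preconditioning Newton–Krylov methods in nonconvex large scale optimization. Comput. Optim. Appl. **56**, 253–290 (2013)
4. Fasano, G., Roma, M.: An estimation of the condition number for a class of indefinite preconditioned matrices. Technical Report 1-2015, DIAG, Sapienza Università di Roma (2015)
5. Fasano, G., Roma, M.: A novel class of approximate inverse preconditioners for large positive definite linear systems in optimization. Comput. Optim. Appl. **65**, 399–429 (2016)
6. Fletcher, R.: A new approach to variable metric algorithms. Comput. J. **13**, 317–322 (1970)
7. Gill, P.E., Murray, W., Ponceleón, D.B., Saunders, M.A.: Preconditioners for indefinite systems arising in optimization. SIAM J. Matrix Anal. Appl. **13**, 292–311 (1992)
8. Gratton, S., Mercier, S., Tardieu, N., Vasseur, X.: Limited memory preconditioners for symmetric indefinite problems with application to structural mechanics. Numer. Linear Algebra Appl. **23**, 865–887 (2016)
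9. Gratton, S., Sartenaer, A., Tshimanga, J.: On a class of limited memory preconditioners for large scale linear systems with multiple right-hand sides. SIAM J. Optim. **21**, 912–935 (2011)
10. Greenbaum, A.: Iterative Methods for Solving Linear Systems. SIAM, Philadelphia (1997)
11. Haynsworth, E.V.: Determination of the inertia of a partitioned Hermitian matrix. Linear Algebra Appl. **1**, 73–81 (1968)
12. Morales, J.L., Nocedal, J.: Automatic preconditioning by limited memory quasi-Newton updating. SIAM J. Optim. **10**, 1079–1096 (2000)
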